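# THE INEXACT UZAWA ALGORITHM FOR THE STOKES PROBLEM AND SCHIFFER'S EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the linear inexact Uzawa algorithm converges for the Stokes problem when the velocity preconditioner is a simple relaxation. By this we mean a properly scaled operator which differs from $\Lambda\mathbf I$, $\Lambda\simeq h^{-2}$, by a form bounded in $H^1$. The pressure preconditioner is the identity, and the discretization is conforming, convergent, uniformly stable and quasi-uniform. The answer depends on the least eigenvalue $\lambda_*$ of Schiffer's overdetermined problem, with $\lambda_*=\infty$ if there is none. When $\lambda_*<\infty$ we also assume that the Schiffer modes are approximated to first order in the velocity and to better than first order in the pressure. We show that the convergence factor is $1-(\min\{\mu_1,\lambda_*/2\}+o(1))/\Lambda$, where $\mu_1$ is the first Stokes eigenvalue. The worst case number of steps for a fixed reduction of the $H^1\times L^2$ error is $(1/\lambda_*+o(1))\Lambda\log\Lambda$. It has order $h^{-2}\log(1/h)$ on a disk, whereas on a square or cube, for spaces of at least first order accuracy, it has order $h^{-2}$.

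**Key words.** inexact Uzawa algorithm, Stokes equations, convergence factor, Schiffer problem, Pompeiu property

**AMS subject classifications.** 65F10, 65N30, 35N25

## 1. Introduction.

This paper concerns the number of steps taken by the inexact Uzawa algorithm for the Stokes equations. Let $\Omega\subset R^d$, $d=2,3$, be a bounded connected Lipschitz domain. Set $V=H_0^1(\Omega)^d$, and let $L_0^2$ be the space of $L^2$ functions with mean zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_k$ for the $H^k$ norm, $D$ for the Dirichlet form, and $|v|_1=D(v,v)^{1/2}$. Finite dimensional spaces $H_1\subset V$ and $H_2\subset L_0^2$ with mesh parameter $h$ lead to the system

$$\mathbf AX+\mathbf B^TY=F,\qquad \mathbf BX=G, \tag{1.1}$$

where $(\mathbf Au,v)=D(u,v)$ and $(\mathbf Bu,p)=(\nabla\cdot u,p)$. The natural norm of an error $e=(u,p)$ is

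$$\|e\|_*=(|u|_1^2+\|p\|^2)^{1/2}. \tag{1.2}$$

Bramble, Pasciak and Vassilev [3] proved that the inexact Uzawa algorithm converges for all properly scaled preconditioners. Their first experiment uses the velocity preconditioner $\mathbf Q_A=\Lambda\mathbf I$ on the unit square. On fine meshes the error (1.2) exceeds its initial value for thousands of steps before it decays. They point out that their theorem controls a different norm. We ask the question which this leaves: *how many steps are really needed in the norm (1.2), and what determines that number?*

The general convergence theory [3], [9], [12], [14] describes the preconditioners by spectral bounds. Let $\delta$ be the spectral radius of $\mathbf I-\mathbf Q_A^{-1}\mathbf A$. For the scalar problem with $\mathbf A=\mathbf B=1$, $\mathbf Q_A=1/(1-\delta)$ and an exact Schur complement, the iteration has two eigenvalues of modulus $\sqrt\delta$. Hence no estimate in terms of $\delta$ and a bound for the Schur complement reduction factor can be better than $\sqrt\delta$. In our setting $\sqrt\delta=1-(\lambda_D/2+o(1))/\Lambda$, where $\lambda_D$ is the first Dirichlet eigenvalue of $\Omega$.

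The actual behavior is governed by two other eigenvalues. One is the first Stokes eigenvalue $\mu_1$. The other is the least number $\lambda_*$ for which *Schiffer's problem*

$$-\Delta\phi=\lambda\phi\ \text{ in }\Omega,\qquad \nabla\phi\in V,\qquad 0\ne\phi\in L_0^2, \tag{1.3}$$

has a solution. We put $\lambda_*=\infty$ if there is none. When $\partial\Omega$ is homeomorphic to a sphere, $\lambda_*=\infty$ if and only if $\Omega$ has the Pompeiu property [13]. Polygons and polyhedra have $\lambda_*=\infty$, and balls have $\lambda_*<\infty$. Schiffer's conjecture, that balls are the only such domains with connected boundary, has recently been disproved; see [10] and the references there.

Under assumptions (A.1)–(A.4) below, we prove that the spectral radius $\rho_h$ of the iteration and the worst case number $n_h(\theta)$ of steps for reducing (1.2) by a fixed factor $\theta$ satisfy

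$$\lim_{h\to0}\Lambda(1-\rho_h)=\min\{\mu_1,\lambda_*/2\},\qquad \lim_{h\to0}\frac{n_h(\theta)}{\Lambda\log\Lambda}=\frac1{\lambda_*}. \tag{1.4}$$

Thus the iteration count detects whether (1.3) is solvable. For the example of [3], the first limit is $\mu_1\approx52.3$, compared with $\lambda_D/2\approx9.9$. For that example we also show that $n_h(\theta)$ has exact order $h^{-2}$.

The mechanism comes from fluid mechanics. The iteration can be read as a time stepping scheme for Chorin's artificial compressibility system [6], with Mach number $\Lambda^{-1/2}$. Desjardins, Grenier, Lions and Masmoudi [7] showed that, at low Mach number in a smooth domain, boundary layers rapidly damp all acoustic waves except those which solve (1.3). This is the closest earlier work, and the role of (1.3) is taken from it. The spectrum of the continuous artificial compressibility system is studied in [11].

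To obtain (1.4) we need estimates for the fully discrete iteration which are uniform over all initial errors and extend to times of order $\log\Lambda$. Our proofs use no boundary layer expansion. They rest on the energy and symmetry structure found in [3], a compactness argument, and a device from control theory [5], [8] which turns resolvent estimates into estimates in time. To our knowledge, neither limit in (1.4) has been obtained before.

Section 2 states the algorithm and the assumptions. The two limits are proved in Sections 3 and 4. Sections 5 and 6 treat the cube and the disk. Section 7 returns to the computations reported in [3].

## 2. The inexact Uzawa algorithm with a relaxation preconditioner.

We study Algorithm 2.3 of [3] with the identity as pressure preconditioner. This choice is properly scaled because $\|\nabla\cdot v\|\le|v|_1$ on $V$.

ALGORITHM 2.1. *Starting from $(X_0,Y_0)\in H_1\times H_2$, compute*

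$$X_{n+1}=X_n+\mathbf Q_A^{-1}(F-\mathbf AX_n-\mathbf B^TY_n),\qquad Y_{n+1}=Y_n+\mathbf BX_{n+1}-G.$$

The letters $c$ and $C$ denote positive constants independent of $h$. Limits are taken as $h\to0$, and $h$ is assumed sufficiently small. We make four assumptions.

**(A.1)** For $p\in H_2$ and $v\in H_1$,
$$\|p\|\le C\sup_{y\in H_1}\frac{|(p,\nabla\cdot y)|}{|y|_1},\qquad |v|_1\le Ch^{-1}\|v\|.$$

**(A.2)** For each $v\in V$ and $r\in L_0^2$, $\operatorname{dist}_V(v,H_1)\to0$ and $\operatorname{dist}_{L^2}(r,H_2)\to0$.

**(A.3)** The operator $\mathbf Q_A$ is symmetric, $\mathbf A\le\mathbf Q_A$, and there is a number $\Lambda$ with $c\le\Lambda h^2\le C$ such that
$$|(\mathbf Q_Au,v)-\Lambda(u,v)|\le C|u|_1|v|_1\quad\text{for all }u,v\in H_1.$$

**(A.4)** For each solution $\phi$ of (1.3), $\operatorname{dist}_V(\nabla\phi,H_1)=O(h)$ and $\operatorname{dist}_{L^2}(\phi,H_2)=o(h)$.

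*Remark 2.1.* Assumption (A.3) holds for $\mathbf Q_A=\Lambda\mathbf I$ if $\Lambda\simeq h^{-2}$ bounds the spectrum of $\mathbf A$. Jacobi and Gauss–Seidel examples are given in Section 5. If (A.3) holds for one sweep, then it holds for any fixed number $k$ of sweeps, with $\Lambda/k$ in place of $\Lambda$. This follows by diagonalizing $\mathbf Q_A^{-1}\mathbf A$, since $|x/(1-(1-x)^k)-1/k|\le Cx$ on $(0,1]$.

*Remark 2.2.* If $\partial\Omega$ has a flat piece, say in $\{x_d=0\}$, then $\lambda_*=\infty$ and (A.4) is void. Indeed, a solution of (1.3) would have the Cauchy data of $a\cos(\sqrt\lambda x_d)$ there, for some constant $a$. By unique continuation it would equal this function in $\Omega$. Its gradient cannot vanish on the whole boundary of a bounded domain unless $a=0$.

We now rescale the errors $u_n=X-X_n$ and $p_n=Y-Y_n$. Put

$$\epsilon=\Lambda^{-1/2},\qquad q=\epsilon p,\qquad w=(u,q),\qquad \mathbf Q=\epsilon^2\mathbf Q_A,\qquad \mathbf K=\mathbf Q-\epsilon^2\mathbf A\ge0.$$

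One step maps $w$ to $Tw=(u^+,q^+)$, where

$$\mathbf Q(u^+-u)=-\epsilon^2\mathbf Au-\epsilon\mathbf B^Tq,\qquad q^+-q=\epsilon\mathbf Bu^+. \tag{2.1}$$

The first equation is equivalent to

$$\mathbf K(u^+-u)=-\epsilon^2\mathbf Au^+-\epsilon\mathbf B^Tq. \tag{2.2}$$

By (A.1) and (A.3), we have $\epsilon|u|_1\le C\|u\|$ on $H_1$, and

$$|((\mathbf Q-\mathbf I)u,v)|+|((\mathbf K-\mathbf I)u,v)|\le C\epsilon^2|u|_1|v|_1,\qquad c\|u\|^2\le(\mathbf Qu,u)\le C\|u\|^2. \tag{2.3}$$

The lower bound uses $\epsilon^2\mathbf A\le\mathbf Q$.

All spaces are complexified, with inner products linear in the first argument. This does not change operator norms. We regard $\mathcal H_h=H_1\times H_2$ as a subspace of $\mathcal H=L^2(\Omega)^d\times L_0^2$ and extend $T$ by zero on its orthogonal complement. On $\mathcal H_h$ define

$$[w,w']=(\mathbf Ku,u')+(q,q'),\qquad \mathcal E(u,q)=(-u,q).$$

The following facts are essentially those of [3, Section 3].

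LEMMA 2.1. *Assume (A.1) and (A.3). For $w,w'\in\mathcal H_h$,*

$$[Tw,Tw]+\epsilon^2|u^+|_1^2\le[w,w],\qquad [Tw,w']=[w,\mathcal ET\mathcal Ew']. \tag{2.4}$$

*Consequently, writing $T^nw=(u_n,q_n)$,*

$$\|T^nw\|\le C\|w\|,\qquad \epsilon^2\sum_{n\ge1}|u_n|_1^2\le C\|w\|^2. \tag{2.5}$$

*Proof.* Testing (2.2) with $2u^+$ and using the second equation of (2.1) gives

$$[w,w]-[Tw,Tw]=(\mathbf K(u^+-u),u^+-u)+2\epsilon^2|u^+|_1^2-\epsilon^2\|\mathbf Bu^+\|^2.$$

This proves the inequality in (2.4). Its left side equals $(\mathbf Qu^+,u^+)+\|q^+\|^2$, so (2.5) follows from (2.3). Finally, $[\mathcal ETw,w']=(q,q')-(\mathbf Qu^+,u'^+)$ is a Hermitian form, which gives the identity in (2.4). ∎

## 3. Analysis of the convergence factor.

We first describe the components of the error which survive for a number of steps of order $\Lambda$. They form a family $\mathcal F\subset\mathcal H$, and each $f\in\mathcal F$ has a frequency $\omega_f$ and a decay rate $\nu_f$.

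* Choose real orthonormal Stokes eigenfunctions which span the $L^2$ closure of $\{v\in V:\nabla\cdot v=0\}$. An eigenfunction $v$ with eigenvalue $\mu$ contributes $f=(v,0)$, with $\omega_f=0$ and $\nu_f=\mu$.
* Choose a real orthonormal basis of each eigenspace of (1.3). A basis function $\phi$ with eigenvalue $\lambda$ contributes $f=2^{-1/2}(\lambda^{-1/2}\nabla\phi,\pm i\phi)$, with $\omega_f=\pm\sqrt\lambda$ and $\nu_f=\lambda/2$.

Solutions of (1.3) are Neumann eigenfunctions. Hence $\mathcal F$ is orthonormal, and only finitely many $f$ have $\nu_f<m$ for any given $m$. Let $\Pi_m$ be the orthogonal projector onto their span. Set

$$\zeta_f=\exp(i\epsilon\omega_f-\epsilon^2\nu_f),\qquad Zw=\sum_{f\in\mathcal F}\zeta_f(w,f)f,\qquad \nu=\min\{\mu_1,\lambda_*/2\}.$$

THEOREM 3.1. *Assume (A.1)–(A.4), and let $0<t_0<t_1$. Then, in the operator norm of $\mathcal H$,*

$$\lim_{h\to0}\ \max_{t_0\Lambda\le n\le t_1\Lambda}\|T^n-Z^n\|=0.$$

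*Remark 3.1.* If $\lambda_*=\infty$, then $Z^n$ is the Helmholtz projection followed by the Stokes semigroup at time $n/\Lambda$. The inf-sup constant does not enter the limit.

We need two lemmas. The first says that approximate eigenvectors with moderate Dirichlet energy are close to the span of $\mathcal F$.

LEMMA 3.1. *Assume (A.1)–(A.3). For each $\eta>0$ there is an $m$ such that*

$$\|w-\Pi_mw\|\le\eta|u|_1+m\epsilon^{-1}\|(T-z)w\| \tag{3.1}$$

*for all $h<1/m$, $|z|=1$ and $w=(u,q)\in\mathcal H_h$.*

*Proof.* Write $(T-z)w=\epsilon g$, with $g=(g_1,g_2)$, and put $\sigma=(z-1)/\epsilon$. Then (2.1) becomes

$$\sigma\mathbf Qu+\epsilon\mathbf Au+\mathbf B^Tq=-\mathbf Qg_1,\qquad \sigma q-z\mathbf Bu=\epsilon\mathbf Bg_1-g_2. \tag{3.2}$$

Both right sides have norm at most $C\|g\|$.

Suppose that (3.1) fails along a sequence with $m\to\infty$, $h\to0$ and $\|w\|=1$. Then $|u|_1\le1/\eta$ and $g\to0$. Testing the two equations with $u$ and $q$ shows that $|\sigma|(\|u\|^2+\|q\|^2)$ is bounded. Also $2\operatorname{Re}\sigma=-\epsilon|\sigma|^2$. Along a subsequence, therefore, $\sigma\to i\omega$ with $\omega$ real, $u\to u_\infty$ weakly in $V$ and strongly in $L^2$, and $q\to q_\infty$ weakly.

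The first equation gives

$$(q,\nabla\cdot y)=-i\omega(u_\infty,y)+o(1)|y|_1\quad\text{uniformly for }y\in H_1. \tag{3.3}$$

By (A.2), we may pass to the limit in both equations and obtain

$$\nabla q_\infty=i\omega u_\infty,\qquad \nabla\cdot u_\infty=i\omega q_\infty. \tag{3.4}$$

Let $P$ be the $L^2$ projector onto $H_2$. From (3.3) and (3.4), $(q-Pq_\infty,\nabla\cdot y)=o(1)|y|_1$ on $H_1$. Thus (A.1) shows that $q\to q_\infty$ strongly, and $w_\infty=(u_\infty,q_\infty)$ has norm one. In particular $u_\infty\ne0$, since otherwise (3.4) would also give $q_\infty=0$.

If $\omega=0$, then $q_\infty=0$ and $u_\infty$ is divergence free. If $\omega\ne0$, then $q_\infty$ solves (1.3) with $\lambda=\omega^2$. In both cases $w_\infty$ lies in the closed span of $\mathcal F$, so $\|w-\Pi_mw\|\to0$. The failure of (3.1) now implies $|u|_1\to0$, which contradicts $u_\infty\ne0$. ∎

LEMMA 3.2. *Assume (A.1)–(A.4), and fix $f\in\mathcal F$ and $t_1>0$. Uniformly for $0\le n\le t_1\Lambda$ and $w\in\mathcal H$,*

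$$(T^nw,f)=\zeta_f^n(w,f)+o(1)\|w\|,\qquad \|T^nf-\zeta_f^nf\|=o(1). \tag{3.5}$$

*Proof.* By (A.2), it suffices to consider $w\in\mathcal H_h$. We shall construct $f_h\in\mathcal H_h$, with velocity bounded in $V$, such that $f_h\to f$ in $\mathcal H$. For any such $f_h$, (2.3) shows that $\ell(w)=[w,f_h]$ satisfies $\ell(w)=(w,f)+o(1)\|w\|$. Our choice will also give

$$\ell(Tw)=\zeta_f\ell(w)+o(\epsilon^2)(|u^+|_1+\|w\|). \tag{3.6}$$

First let $f=(v,0)$ be a Stokes mode with eigenvalue $\mu$. Let $(v_h,\pi_h)$ be the discrete Stokes solution with load $\mu v$ and $\mathbf Bv_h=0$. By the standard error estimate for stable pairs [4], $v_h\to v$ in $V$ and $\pi_h$ is bounded. With $f_h=(v_h,-\epsilon\pi_h)$, equations (2.1) and (2.2) give

$$\ell(Tw)-\ell(w)=-\epsilon^2\{D(u^+,v_h)+(\mathbf Bu^+,\pi_h)\}=-\epsilon^2\mu(u^+,v).$$

Since $(u^+,v)=\ell(Tw)+o(1)\|w\|$, this proves (3.6).

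Next let $f=2^{-1/2}(v,i\phi)$, where $v=\nabla\phi/\omega$ and $\omega=\sqrt\lambda$. The other sign follows by conjugation. Define $(v_h,\pi_h)\in\mathcal H_h$ by

$$D(v_h,y)+(\pi_h,\nabla\cdot y)=D(v,y)\quad(y\in H_1),\qquad \mathbf Bv_h=P\nabla\cdot v=-\omega P\phi.$$

By (A.4), $|v-v_h|_1+\|\pi_h\|=O(h)$. We claim that $\|v-v_h\|=o(h)$. Let $(y,r)$ be the continuous Stokes solution with a load $g$ of unit $L^2$ norm, and let $(y_h,r_h)$ be its best approximation. Then

$$(v-v_h,g)=D(v-v_h,y-y_h)+(\nabla\cdot(v-v_h),r-r_h)+(\pi_h,\nabla\cdot(y_h-y)).$$

The pairs $(y,r)$ lie in a compact subset of $V\times L_0^2$, on which (A.2) holds uniformly. This proves the claim.

Take $f_h=2^{-1/2}(v_h,iP\phi)$. Then $\ell(w)=2^{-1/2}(a-ib)$, where $a=(\mathbf Ku,v_h)$ and $b=(q,\phi)$. Let $a^+,b^+$ be the same quantities for $Tw$. We have $(u^+,v)=a^++o(\epsilon)|u^+|_1$, $D(u^+,v)=\lambda(u^+,v)$ and $\|\phi-P\phi\|=o(\epsilon)$. Up to terms $o(\epsilon^2)|u^+|_1$, equations (2.1) and (2.2) therefore give

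$$a^+-a=-\epsilon^2\lambda a^++\epsilon\omega b,\qquad b^+-b=-\epsilon\omega a^+.$$

To the same accuracy, $a-ib=(1-i\epsilon\omega)(a^+-ib^+)$. Since $(1-i\epsilon\omega)^{-1}=\zeta_f+O(\epsilon^3)$, (3.6) holds in this case too.

By (2.5) and the Schwarz inequality, $\epsilon^2\sum_{k=1}^n|u_k|_1\le C\|w\|$ for $n\le t_1\Lambda$. Iterating (3.6) gives $\ell(T^nw)=\zeta_f^n\ell(w)+o(1)\|w\|$, and hence the first part of (3.5).

By (2.4), the same relation can be written

$$[w,\mathcal ET^n\mathcal Ef_h-\bar\zeta_f^nf_h]=o(1)\|w\|.$$

Choose $w$ equal to the second argument, and put $g_h=-\mathcal Ef_h$. We find that $y_n=T^ng_h-\bar\zeta_f^ng_h$ satisfies $[y_n,y_n]=o(1)$. Thus

$$[T^ng_h,T^ng_h]=|\zeta_f|^{2n}[g_h,g_h]+o(1).$$

Consecutive values of this energy differ by $o(1)$, so (2.4) shows that the velocity of $T^ng_h$ has $V$ norm $o(1/\epsilon)$. The same is then true of $y_n$, and (2.3) gives $\|y_n\|=o(1)$. Finally, $g_h\to\bar f$, $\bar\zeta_f=\zeta_{\bar f}$, and $\mathcal F$ is closed under conjugation. The second part of (3.5) follows from (2.5). ∎

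*Proof of Theorem 3.1.* Fix $\eta>0$ and take $m$ from Lemma 3.1. We may increase $m$ so that $e^{-mt_0}\le\eta$. In this proof $C$ is independent of $\eta$ and $m$.

Let $\|w\|=1$, $w_k=T^kw$, $N=\lfloor t_0\Lambda\rfloor$ and $\chi_k=\sin(\pi k/N)$. The function $\hat w(z)=\sum_{k=0}^N\chi_kw_kz^{-k}$ takes values in $\mathcal H_h$ and satisfies

$$(T-z)\hat w(z)=\sum_{k=0}^{N-1}(\chi_k-\chi_{k+1})w_{k+1}z^{-k}.$$

Apply (3.1) to $\hat w(z)$, square, and integrate over the unit circle. Parseval's identity and (2.5) give

$$\sum_{k=0}^N\chi_k^2\|w_k-\Pi_mw_k\|^2\le C\eta^2\Lambda+Cm^2\Lambda/N.$$

Since $\sum\chi_k^2=N/2$, some $k\le N$ satisfies $\|w_k-\Pi_mw_k\|\le C\eta+o(1)$.

For $t_0\Lambda\le n\le t_1\Lambda$, Lemma 3.2 gives $T^{n-k}\Pi_mw_k=Z^n\Pi_mw+o(1)$. Moreover $\|Z^n(I-\Pi_m)\|\le\eta$. By (2.5), $\|T^nw-Z^nw\|\le C\eta+o(1)$, uniformly in $w$ and $n$. As $\eta$ is arbitrary, the theorem follows. ∎

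Convergence in the operator norm allows us to locate the eigenvalues of $T$, although $T$ is not normal.

COROLLARY 3.1. *Assume (A.1)–(A.4). Fix $m>0$ different from every $\nu_f$, and let $R_m$ be the spectral projector of $T$ for $|z|>e^{-m/\Lambda}$. Then*

$$\|R_m-\Pi_m\|\to0,\qquad \|T^n(I-R_m)\|\le Ce^{-mn/\Lambda}\quad(n\ge0). \tag{3.7}$$

*Counted with algebraic multiplicity, the eigenvalues in this region are $\zeta_f+o(1/\Lambda)$, where $f$ runs over the modes with $\nu_f<m$. In particular,*

$$\rho_h=1-\frac{\min\{\mu_1,\lambda_*/2\}+o(1)}{\Lambda}. \tag{3.8}$$

*Proof.* Let $N=\lceil\Lambda\rceil$. The circle of radius $e^{-mN/\Lambda}$ stays a fixed distance from the spectrum of the normal operator $Z^N$. By Theorem 3.1, the resolvents of $T^N$ and $Z^N$ differ by $o(1)$ on it. Integration gives $\|R_m-\Pi_m\|\to0$. It follows that

$$\|T^N(I-R_m)\|\le\|Z^N(I-\Pi_m)\|+o(1)\le e^{-mN/\Lambda}.$$

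With (2.5), this proves (3.7).

Let $z$ be an eigenvalue in the region, with unit eigenvector $w$. Since $\|\Pi_mw\|\to1$, some $f$ with $\nu_f<m$ satisfies $|(w,f)|\ge c$. By (3.5), $(z/\zeta_f)^n\to1$ uniformly for $0\le n\le N$. Hence $z=\zeta_f+o(1/N)$.

It remains to count multiplicities. By (3.5), $T^nR_m-Z^n\Pi_m\to0$ uniformly for $0\le n\le N$. These operators have bounded rank, so their traces tend to zero. Therefore

$$\sum_{(\omega,\alpha)}d_{\omega,\alpha}\,e^{n(i\epsilon\omega-\epsilon^2\alpha)}\to0\quad\text{uniformly for }0\le n\le N.$$

Here $(\omega,\alpha)$ runs over the distinct pairs $(\omega_f,\nu_f)$ with $\nu_f<m$. The bounded integer $d_{\omega,\alpha}$ is the number of eigenvalues assigned to the pair minus the number of its modes.

Consider the Gram matrix of these exponential sequences with respect to the mean over $0\le n\le N$. Its limit is block diagonal, with one block for each $\omega$. Each block has entries $\int_0^1e^{-(\alpha+\alpha')t}dt$ and is nonsingular. Hence every $d_{\omega,\alpha}$ is zero for small $h$. Taking $m>\nu$ gives (3.8). ∎

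## 4. Analysis of the number of iterations.

For $0<\theta<1$, let $n_h(\theta)$ be the least $n$ such that the errors of Algorithm 2.1 satisfy $\|e_k\|_*\le\theta\|e_0\|_*$ for every $k\ge n$ and every $e_0$.

THEOREM 4.1. *Assume (A.1)–(A.4). For each fixed $\theta\in(0,1)$,*

$$\lim_{h\to0}\frac{n_h(\theta)}{\Lambda\log\Lambda}=\frac1{\lambda_*},$$

*where the right side is zero if (1.3) has no solution.*

*Remark 4.1.* A Schiffer eigenvalue determines the leading term of the iteration count even when $\lambda_*>2\mu_1$, in which case it does not affect (3.8). The reason is that a Schiffer mode turns a velocity error of size one into a pressure error of size $\Lambda^{1/2}$. A Stokes mode does not.

*Proof of Theorem 4.1.* For $w=(u,\epsilon p)$ we write $\|w\|_*$ for the norm (1.2) of $(u,p)$. On $\mathcal H_h$,

$$c\|w\|\le\|w\|_*\le C\epsilon^{-1}\|w\|,\qquad \|w\|_*\le C\epsilon^{-2}\|(T-I)w\|. \tag{4.1}$$

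The last inequality is the stability estimate for (1.1), applied to the following form of (2.1):

$$\mathbf Au+\mathbf B^Tp=-\epsilon^{-2}\mathbf Q(u^+-u),\qquad \mathbf Bu=\epsilon^{-1}(q^+-q)-\mathbf B(u^+-u).$$

We first prove the upper bound. Fix $m\in(0,\lambda_*/2)$ different from every $\nu_f$. All modes with $\nu_f<m$ are then Stokes modes. Put $N=\lceil\Lambda\rceil$ and $S=N^{-1}\sum_{n=0}^{N-1}T^n$. By (3.5) and (3.7),

$$\|Sw\|\ge(e^{-m}-o(1))\|w\|\quad\text{on the range of }R_m.$$

This range is invariant under $T$, and $S(T-I)=N^{-1}(T^N-I)$. Hence $\|(T-I)w\|\le C\epsilon^2\|w\|$ there, and (4.1) gives $\|w\|_*\le C\|w\|$ there.

By (3.7) with $\nu/2$ in place of $m$, we also have $\|T^n\|\le Ce^{-\nu n/(2\Lambda)}$. Splitting an arbitrary $w\in\mathcal H_h$ into $R_mw$ and $(I-R_m)w$, we obtain

$$\|T^nw\|_*\le C\left(e^{-\nu n/(2\Lambda)}+\Lambda^{1/2}e^{-mn/\Lambda}\right)\|w\|_*.$$

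Thus $\limsup n_h(\theta)/(\Lambda\log\Lambda)\le1/(2m)$. Letting $m$ increase to $\lambda_*/2$ gives the upper bound.

For the lower bound, suppose that $\lambda_*<\infty$ and put $\omega=\sqrt{\lambda_*}$. By Corollary 3.1, $T$ has an eigenvalue

$$z=\exp(i\epsilon\omega-\epsilon^2\lambda_*/2)+o(\epsilon^2).$$

The number $\sigma=(z-1)/\epsilon$ is bounded. Since $T$ is real, $\bar z$ is also an eigenvalue. Let $\tilde w=(\tilde u,\tilde q)$ be a unit eigenvector for $\bar z$. The inequality in (2.4) gives $|\tilde u|_1\le C$. By (2.2),

$$\bar\sigma\mathbf K\tilde u+\epsilon\bar z\mathbf A\tilde u+\mathbf B^T\tilde q=0. \tag{4.2}$$

Thus (A.1) gives $\|\tilde q\|\le C(\|\tilde u\|+\epsilon)$, and so $\|\tilde u\|\ge c$.

Define $\ell(w)=[w,\mathcal E\tilde w]=(q,\tilde q)-(\mathbf Ku,\tilde u)$. By (2.4), $\ell(Tw)=z\ell(w)$ exactly. Testing (4.2) with $u$ gives

$$(\mathbf Bu,\tilde q)=\sigma\ell(w)-\sigma(q,\tilde q)-\epsilon zD(u,\tilde u)=\sigma\ell(w)+O(\epsilon)\|w\|_*. \tag{4.3}$$

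Start the iteration from $w_0=(\tilde u,0)$. Then $\|w_0\|_*\le C$, and $|\ell(w_0)|\ge c$ by (2.3). With $n=n_h(\theta)$, we have $\|w_k\|_*\le C$ for all $k\ge n$. Apply (4.3) to $w_k$ and sum over $n<k\le n+L$, where $L=\lfloor\pi/(\omega\epsilon)\rfloor$. Since $\mathbf Bu_k=p_k-p_{k-1}$, the result is

$$(p_{n+L}-p_n,\tilde q)=\epsilon^{-1}z^{n+1}(z^L-1)\ell(w_0)+O(1).$$

The left side is bounded and $z^L\to-1$. Hence $|z|^n\le C\epsilon$, that is,

$$(\lambda_*/2+o(1))\,n/\Lambda\ge\tfrac12\log\Lambda-C.$$

This is the required lower bound. ∎

## 5. Application to the Stokes problem on the unit cube.

Let $\Omega=(0,1)^d$. By Remark 2.2, $\lambda_*=\infty$, so $n_h(\theta)=o(\Lambda\log\Lambda)$. We now find the exact order, under the usual approximation property.

**(A.5)** For $v\in V\cap H^2(\Omega)^d$ and $r\in L_0^2\cap H^1(\Omega)$,
$$\operatorname{dist}_V(v,H_1)\le Ch\|v\|_2,\qquad \operatorname{dist}_{L^2}(r,H_2)\le Ch\|r\|_1.$$

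THEOREM 5.1. *Let $\Omega=(0,1)^d$, $d=2,3$, and assume (A.1)–(A.3) and (A.5). For each $m\in(0,\mu_1)$ there is a constant $C_m\ge1$ such that, for small $h$,*

$$\|e_n\|_*\le C_me^{-mn/\Lambda}\|e_0\|_*\quad\text{for all }n\ge\Lambda. \tag{5.1}$$

*Consequently,*

$$\frac{\log(1/\theta)}{\mu_1}\le\liminf_{h\to0}\frac{n_h(\theta)}\Lambda\le\limsup_{h\to0}\frac{n_h(\theta)}\Lambda\le1+\frac{\log(C_m/\theta)}m. \tag{5.2}$$

*Remark 5.1.* The spaces of [3, Section 5] satisfy (A.1), (A.2) and (A.5). For these spaces the stiffness matrix is the five point Laplacian, and the nodal values satisfy $\sum|u_j|^2=h^{-2}\|u\|^2+O(|u|_1^2)$. Jacobi relaxation with damping $1/2$ has $(\mathbf Q_Au,u)=8\sum|u_j|^2$, so (A.3) holds with $\Lambda=8h^{-2}$. For lexicographic symmetric Gauss–Seidel relaxation, summing over interior nodes,

$$(\mathbf Q_Au,u)=|u|_1^2+\tfrac14\sum_j|u_{j+(1,0)}+u_{j+(0,1)}|^2=\sum_j|u_j|^2+O(|u|_1^2).$$

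Thus (A.3) holds with $\Lambda=h^{-2}$.

The proof uses two resolvent estimates, both under the hypotheses of the theorem.

LEMMA 5.1. *There is an $s>0$ such that, if $0<|z-1|\le s\epsilon$ and $|\arg(z-1)|\le3\pi/4$, then*

$$|z-1|\,\|w\|\le C\|(T-z)w\|\quad\text{for all }w\in\mathcal H_h.$$

*Proof.* Write $z-1=\epsilon^2\tau$, $t=|\tau|$, $w=(u,\epsilon p)$ and $(T-z)w=\epsilon^2g$. Then

$$\tau\mathbf Qu+\mathbf Au+\mathbf B^Tp=-\mathbf Qg_1,\qquad z\mathbf Bu=\epsilon^2\tau p+\epsilon g_2-\epsilon^2\mathbf Bg_1.$$

Put $a^2=t\|u\|^2+|u|_1^2$ and $b=t^{-1/2}\|g\|$. By (A.1), $\|p\|\le C(t\|u\|+|u|_1+\|g\|)$. Since $\epsilon t\le s$, for $\epsilon\le s$ this implies

$$\epsilon t^{1/2}\|p\|\le Cs(a+b).$$

The condition on the argument gives $|\tau(\mathbf Qu,u)+|u|_1^2|\ge ca^2$. Testing the first equation with $u$ and using the second, we get

$$ca^2\le Cab+Cs^2(a+b)^2+Cs(a+b)b.$$

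For small fixed $s$ it follows that $a\le Cb$. Hence $t^{1/2}\|w\|\le Cb$, which is the assertion. ∎

LEMMA 5.2. *Let $\kappa=(\log\epsilon)^2$, and let $s$ be as in Lemma 5.1. If $1-\kappa\epsilon^2\le|z|\le1$ and $|z-1|\ge s\epsilon$, then, for small $h$,*

$$\epsilon^2\|w\|\le\|(T-z)w\|\quad\text{for all }w\in\mathcal H_h.$$

*Proof.* In this proof $a\lesssim b$ means $a\le C\kappa^Cb$. Suppose that $\|w\|=1$ and $(T-z)w=\epsilon g$ with $\|g\|\le\epsilon$. By (2.4),

$$\epsilon^2|u^+|_1^2\le(1-|z|^2)[w,w]+C\epsilon^2.$$

Since $zu=u^+-\epsilon g_1$, it follows that $|u|_1\lesssim1$. Testing (3.2) with $u$ and $q$ gives $s\le|\sigma|\lesssim1$. By (3.2), (2.3) and (A.5),

$$|\sigma(u,y)+(q,\nabla\cdot y)|\lesssim\epsilon\|y\|_2,\qquad |\sigma(q,r)-(\nabla\cdot u,r)|\lesssim\epsilon\|r\|_1 \tag{5.3}$$

for $y\in V\cap H^2(\Omega)^d$ and $r\in L_0^2\cap H^1(\Omega)$.

For a nonzero multi-index $k$, let $\phi_k$ be the normalized product of the functions $\cos(\pi k_lx_l)$. For $k_j\ge1$, put $\psi_{jk}=-(\pi k_j)^{-1}(\partial_j\phi_k)\mathbf e_j$. The $\phi_k$ and the $\psi_{jk}$ are orthonormal bases of $L_0^2$ and $L^2(\Omega)^d$. Denote the coefficients of $q$ and $u$ by $q_k$ and $u_{jk}$.

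Multiply $\psi_{jk}$ by smooth cutoffs in the variables $x_l$, $l\ne j$, which vanish at $0$ and $1$ and equal one on $[b,1-b]$. The product $y$ lies in $V$ and satisfies

$$\|y-\psi_{jk}\|+\|\nabla\cdot(y-\psi_{jk})\|\le C|k|b^{1/2},\qquad \|y\|_2\le C|k|^2b^{-2}.$$

Take $b=\epsilon^{2/5}$, and use this $y$ and $r=\phi_k$ in (5.3). We obtain

$$|\sigma u_{jk}+\pi k_jq_k|\lesssim|k|^2\epsilon^{1/5},\qquad \Big|\sigma q_k-\pi\sum_jk_ju_{jk}\Big|\lesssim|k|\epsilon.$$

Elimination gives $|\sigma^2+\pi^2|k|^2|\,|q_k|\lesssim|k|^3\epsilon^{1/5}$.

Let $J$ be the set, possibly empty, of those $k$ with $|\sigma^2+\pi^2|k|^2|<\pi^2/2$. All its members have the same length, and this length is $\lesssim1$. Put

$$\Phi=\sigma^{-1}\sum_{k\in J}q_k\phi_k,\qquad \xi=u-\nabla\Phi.$$

Then $\|\xi\|_1\lesssim1$, and every coefficient of $\xi$ satisfies $|\xi_{jk}|\lesssim|k|^4\epsilon^{1/5}$. For $|k|>R=\epsilon^{-1/40}$ we use instead $\xi_{jk}=u_{jk}$ and $\sum\pi^2|k|^2|u_{jk}|^2\le|u|_1^2$. Thus

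$$\|\xi\|\lesssim R^{4+d/2}\epsilon^{1/5}+R^{-1}\lesssim\epsilon^{1/40}.$$

For $k\in J$, each component of $k$ is determined by the others. If $l\ne j$, the traces of the functions $\partial_j\phi_k$, $k\in J$, on the face $x_l=0$ are therefore orthogonal. Their norms on that face are at least their norms in $\Omega$. Since $u$ vanishes on $\partial\Omega$, the trace inequality gives

$$\|\nabla\Phi\|^2\le\|\nabla\Phi\|_{L^2(\partial\Omega)}^2=\|\xi\|_{L^2(\partial\Omega)}^2\le C\|\xi\|\,\|\xi\|_1\lesssim\epsilon^{1/40}.$$

Hence $\|u\|\lesssim\epsilon^{1/80}$. By (3.2) and (A.1), $\|q\|\lesssim\|u\|+\epsilon$. For small $h$ this contradicts $\|w\|=1$. ∎

*Proof of Theorem 5.1.* Draw two segments from $1$, in the directions $e^{\pm3\pi i/4}$, until they first meet the circle $|z|=1-\kappa\epsilon^2$. Together with the long arc between their endpoints, they form a closed contour $\Gamma$.

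By (3.8), $T$ has no eigenvalue with $|z|\ge1$. The two lemmas exclude all other points on or outside $\Gamma$. With $N=\lceil\Lambda\rceil$, we therefore have on $\mathcal H_h$

$$(T-I)T^N=\frac1{2\pi i}\int_\Gamma(z-1)z^N(z-T)^{-1}dz.$$

On the segments, $|z|\le1-|z-1|/2$, so Lemma 5.1 bounds their contribution by $C/N$. The two lemmas bound the contribution of the arc by $C\epsilon^{-2}e^{-\kappa}=o(\epsilon^2)$. Thus $\|(T-I)T^N\|\le C\epsilon^2$.

For $n\ge N$, (4.1) now gives $\|T^nw\|_*\le C\|T^{n-N}w\|$. Since $R_m=0$ for $m<\mu_1$, (3.7) proves (5.1), and with it the upper bound in (5.2). The lower bound follows from $\rho_h^{n_h(\theta)}\le\theta$ and (3.8). ∎

## 6. Application to the Stokes problem on a disk.

Let $\Omega$ be the unit disk. By separation of variables, the solutions of (1.3) are the multiples of $J_0(\omega|x|)$ with $J_1(\omega)=0$, $\omega>0$. Hence $\lambda_*=j^2\approx14.68$, where $j$ is the first positive zero of the Bessel function $J_1$. It is classical that also $\mu_1=j^2$.

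The assumptions can be met with a standard element. Take a quasi-uniform triangulation of an inscribed polygon $\Omega_h$, with all boundary nodes on the circle. Let $H_1$ be the velocity space of the MINI element [1], extended by zero. To define $H_2$, take the continuous piecewise linear functions, continue each boundary polynomial to the adjacent circular segment, and subtract the mean over $\Omega$.

The polygons are convex and contain a fixed disk, so their discrete inf-sup constants are bounded below. The continuation of the pressure is uniformly bounded in $L^2$. Together with quasi-uniformity, this gives (A.1). The segments have total area $O(h^2)$, so interpolation gives (A.2) and (A.4), with pressure error $O(h^2)$.

For every preconditioner satisfying (A.3), Corollary 3.1 and Theorem 4.1 yield

$$\rho_h=1-\frac{\mu_1+o(1)}{2\Lambda},\qquad n_h(\theta)=\frac{1+o(1)}{j^2}\,\Lambda\log\Lambda.$$

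The disk thus attains only half of its Stokes rate. By contrast, every fixed polygon, however close to the disk, attains its full Stokes rate as $h\to0$.

Assumption (A.4) excludes piecewise constant pressures when $\lambda_*<\infty$. We make no claim about that case.

## 7. Comparison with the published numerical examples.

This section is heuristic and is not used in any proof.

On the unit square $\mu_1\approx52.34$ [2]. The meshes in [3] appear to be too coarse for this limit to be visible. The lowest acoustic mode has velocity $(\sin\pi x_1,0)$. Adding its interior damping to the boundary layer damping of [7] suggests a decay rate of about

$$\pi^2/2+(\pi/2)^{1/2}\Lambda^{1/4} \tag{7.1}$$

in the time variable $n/\Lambda$. We have not proved (7.1) for the discrete iteration.

The value of $\Lambda$ is not reported in [3]. We take $8h^{-2}$, which corresponds to a diagonal Gram matrix. Two reported errors $E_{n_1}$ and $E_{n_2}$ for the method UID in [3, Section 7] then give the observed rate $\Lambda\log(E_{n_1}/E_{n_2})/(n_2-n_1)$.

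TABLE 7.1. *Decay rates computed from the errors reported in [3].*

| $h$ | $n_1,\ n_2$ | $E_{n_1},\ E_{n_2}$ | observed rate | (7.1) |
|---|---|---|---|---|
| 1/16 | 200, 2000 | $0.4,\ 3.7\times10^{-6}$ | 13.2 | 13.4 |
| 1/32 | 200, 2000 | $1.5,\ 2.5\times10^{-2}$ | 18.6 | 16.9 |
| 1/64 | 2000, 10000 | $1.5,\ 4.8\times10^{-3}$ | 23.5 | 21.8 |

The agreement suggests that the slowly decaying error seen in [3] is an acoustic wave damped mainly at the walls. The rate (7.1) passes $\mu_1$ near $h=1/500$, and on finer meshes we expect the Stokes rate of Theorem 5.1 to be observed.
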